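# The Time Needed to Approximate Orienteering with Time Windows on Path-Like Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Orienteering Problem with one time window per vertex, a walk earns the profit of a vertex if it visits the vertex during its window. On general graphs no polynomial-time constant-factor approximation exists unless P = NP. We study networks that resemble a main route with detours. An undirected network is *$\kappa$-slim* if every set of profitable vertices has a spanning tree of length at most $\kappa$ times its diameter. For constant $\kappa$ this includes the subdivisions of any fixed graph, unit-cost graphs of bounded bandwidth, and $c$-packed road networks with bounded $c$.

For integer costs and integer windows in $[0,B]$, we give a deterministic $(1+\varepsilon)$-approximation on $\kappa$-slim networks that runs in time $N^{O(\kappa^6\varepsilon^{-3}\log N)}$, where $N=n+B$. The profits and window lengths are arbitrary, and no window is violated.

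We then show that this running time is nearly optimal. There is a constant $\varepsilon_0>0$ for which the Exponential Time Hypothesis (ETH) excludes a polynomial-time $(1+\varepsilon_0)$-approximation, and Gap-ETH excludes one running in time $N^{o(\log N/\log\log N)}$. This holds on $2$-slim trees whose profitable vertices embed into a line with distortion $1+o(1)$, and with $B$ polynomial in $n$.

## 1 Introduction

A traveller who follows a main route between two cities can make detours to the sights along it, but each sight has its opening hours. The relevant part of the road network is then a long corridor with side roads. Such a corridor is far simpler than a general graph. Still, a good route may pass the same place many times, and a planner must remember which profits have been collected already.

Formally, an instance of the *Orienteering Problem with one time window per vertex* (OP-1TW) consists of a graph $G$ on $n$ vertices with nonnegative edge costs and a start vertex $s$. Each vertex $v$ has a profit $\pi(v)\ge0$ and a window $[r_v,d_v]\subseteq[0,B]$. A walk leaves $s$ at time $0$, spends the cost of an edge to traverse it, and may wait. It earns $\pi(v)$ once if it is at $v$ at some time in $[r_v,d_v]$. We write $\mathrm{OPT}$ for the largest total profit, and call the vertices of positive profit *sites*.

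On general graphs, Bansal et al. [3] gave an $O(\log^2n)$-approximation, and Chekuri and Pál [6] obtained a logarithmic ratio in quasi-polynomial time. Recently, Zhao and Xiao [19] achieved $O(\sqrt{\log n/\log\log n})$ in polynomial time. They showed that this order is optimal unless NP has subexponential algorithms, and that no constant is possible unless P = NP.

Better ratios are known when the windows are restricted. Frederickson and Wittman [10] treat windows of similar lengths. If there are only deadlines, Friggstad and Swamy [11] obtain a constant factor, and Ren and Salavatipour [16] obtain approximation schemes for doubling metrics and for bounded tree-width. These algorithms for deadlines assume integer data, and are quasi-polynomial when the distances are quasi-polynomially bounded.

Much less is known when the graph is restricted and the windows are not. The problem is NP-hard on a line [18], where Bar-Yehuda, Even and Shahar [4] gave an $O(\log n)$-approximation. Buchin, Hagedoorn, Li and Rehs [5] began a systematic study of path-like graphs. They found a polynomial-time approximation scheme (PTAS) for directed cycles, and asked for an extension to a wider class of graphs, even with a worse ratio.

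In this paper we answer that question for a large class of undirected path-like networks. For a set $Y$ of sites, let $\mathrm{mst}(Y)$ and $\mathrm{diam}(Y)$ be its minimum spanning tree length and its diameter under shortest-path distances. An instance is **$\kappa$-slim** if
$$\mathrm{mst}(Y)\le\kappa\cdot\mathrm{diam}(Y)\qquad\text{for every set }Y\text{ of sites.}$$
Slim networks can have arbitrarily many junctions and cycles, and they need not be planar.

Table 1 lists the results. For fixed $\kappa\ge2$, small fixed $\varepsilon$ and polynomially bounded integer times, they determine the exponent of the running time of a $(1+\varepsilon)$-approximation up to a factor $O(\log\log n)$, assuming Gap-ETH. The best published ratio that we know of for slim networks is the general one of [19].

| Networks | Ratio | Running time | Source |
|---|---|---|---|
| General | $O(\sqrt{\log n/\log\log n})$ | polynomial | [19] |
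| Directed cycles | $1+\varepsilon$ | $n^{O(1/\varepsilon)}$ | [5] |
| Undirected, $\kappa$-slim | $1+\varepsilon$ | $N^{O(\kappa^6\varepsilon^{-3}\log N)}$ | Theorem 7 |
| $2$-slim trees | $1+\varepsilon_0$ | not polynomial, under ETH | Theorem 10 |
| $2$-slim trees | $1+\varepsilon_0$ | not $N^{o(\log N/\log\log N)}$, under Gap-ETH | Theorem 10 |

**Table 1.** Approximating the OP-1TW. In the last three rows, costs and windows are integral and $N=n+B$.

Both results concern *sprints*. Buchin et al. [5] occasionally replace a round of their cycle by a round without waiting, after which the past can be forgotten. We borrow this idea and use it locally, at all scales at once: a walk that keeps returning to a small area can give up one excursion and sweep that area instead. The lower bound nests many scales so that sprints cannot be afforded.

Our dynamic program follows the bounded-crossing approach of Arora [1], Mitchell [14] and Talwar [17], but it splits the sites by release time as well as by location. Lemma 3 is a randomized online relative of a colouring theorem of Asinowski et al. [2]. The lower bound starts from the standard device of splitting the variables of a formula into groups.

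## 2 Orienteering with Time Windows on Slim Networks

In this section $G$ is connected and undirected, costs and window endpoints are integers, and $B\ge1$. The integer $\kappa\ge1$ is given, and $0<\varepsilon\le1/4$. We write $\mathrm{dist}$ for the shortest-path distance, and $\mathrm{Ball}(p,\Delta)$ for the set of sites within distance $\Delta$ of $p$. We begin with examples.

**Remark 1.**

* (a) If the sites embed into a line with distortion $\kappa$, the instance is $\kappa$-slim.
* (b) View the edges as segments. If every ball of radius $r$ contains total edge length at most $\mu r$, the instance is $2\mu$-slim. This holds with $\mu=2h+2$ for subdivisions of a graph with $h$ edges. It holds with $\mu=c$ for $c$-packed geometric networks, in which every Euclidean ball of radius $r$ contains edge length at most $cr$ (cf. [9]).
* (c) A unit-cost graph of bandwidth $b$ is $4b$-slim.

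*Proof.* For (a), join the sites of $Y$ in their order on the line. For (b) and (c), the ball of radius $r=\mathrm{diam}(Y)$ around a site of $Y$ is connected and contains $Y$. It has a spanning tree of length at most $\mu r$ in (b). In (c) it has at most $2br+1$ vertices. Doubling a spanning tree of the ball and shortcutting it to $Y$ gives the bounds.

In a subdivision, a ball contains at most length $r$ from each end of each original edge, and at most $2r$ more around its centre. In a geometric network, it lies inside the Euclidean ball of the same radius. ∎

We repeatedly use the following consequence of slimness.

> **(Packing)** A set of sites of diameter at most $D$ with pairwise distances at least $\rho>0$ has at most $\kappa D/\rho+1$ elements.

Replace each $r_v$ by $\max\{r_v,\mathrm{dist}(s,v)\}$, and discard the sites whose window becomes empty. The remaining sites have diameter at most $2B$, and $s$ plays no further role.

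A **schedule** is a set $S$ of sites with integer service times $t_v\in[r_v,d_v]$ such that $|t_u-t_v|\ge\mathrm{dist}(u,v)$ for all $u,v\in S$. Every schedule is realized by a walk. Conversely, rounding down the service times of a walk gives a schedule. A site $v\in S$ is **pending** during $[r_v,t_v)$.

The aim is a near-optimal schedule in which every ball frequently has no pending site. At such a moment, the sites served earlier can be told from those served later by their release times alone. This will prevent the dynamic program from counting a profit twice. The random choices below occur only in the analysis.

### 2.1 Markers

We first define a measure of how often a schedule returns to a site while that site is pending. Put
$$L=\lceil\log_2B\rceil+2,\qquad C=30\kappa,\qquad A=36C.$$

For each *level* $j\in\{0,\dots,L-1\}$, choose an inclusion-maximal set of sites with pairwise distances greater than $2^j$. Each member $p$ is the centre of a **node** of level $j$, whose ball is $\mathrm{Ball}(p,2^{j+1})$. The top level has a single node, the root. Every other node of level $j$ is given a parent of level $j+1$ whose centre is within distance $2^{j+1}$ of its own. Then:

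* the ball of a node lies in the ball of its parent;
* for every site $v$, $\mathrm{Ball}(v,2^j)$ lies in the ball of some node of level $j$;
* every site lies in the balls of at most $4\kappa+1$ nodes per level, by (Packing).

Given a schedule, each node receives a list of integer times called **markers**. They cut the time axis into *pieces* that are open on the left and closed on the right. We maintain the following invariant: within a piece of a level-$j$ node, the service times of the sites in its ball differ by at most $A2^j$.

The list of the root is empty. Any other node, say of level $j$, inherits the list of its parent. For each piece of that list, let $x$ and $y$ be the first and last times in the piece at which a site of the node's ball is served. If $y-x>A2^j$, the node **creates** the marker $\lfloor(x+y)/2\rfloor$, and we call $[x,y]$ its **witness**. Since $y-x\le2A2^j$, this restores the invariant. The witnesses of one node are pairwise disjoint.

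The **load** $\lambda(v)$ of $v\in S$ is the number of markers in $[r_v,t_v)$ created by nodes whose ball contains $v$. For $v\notin S$ we set $\lambda(v)=0$.

### 2.2 Sprints

An optimal schedule can have large loads. The next lemma reduces them to $O(\log B)$ in expectation, summed over all levels, for fixed $\kappa$ and $\varepsilon$.

**Lemma 2.** *Let $S^*$ be an optimal schedule of a $\kappa$-slim instance. There is a random schedule $S$ on a subset of $S^*$ such that every $v\in S^*$ satisfies*
$$\Pr[v\in S]\ge1-2\varepsilon\qquad\text{and}\qquad\mathbb E[\lambda(v)]=O\big(\kappa^4L\,\varepsilon^{-1}\log(1/\varepsilon)\big).$$

*Proof.* Let $t^*_v$ be the service times of $S^*$. Subdivide the edges of positive cost into unit edges. For integers $t\in[0,B]$, let $\gamma(t)$ be the position at time $t$ of a walk realizing $S^*$. Put
$$\delta=\frac{\varepsilon}{25C^2L},\qquad k=\left\lceil\frac{\ln(1/\varepsilon)}{\delta}\right\rceil.$$

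**Candidates.** A *candidate* of scale $\rho\in\{1,2,4,\dots\}$ is an interval $[x,y]\subseteq[0,B]$ such that

* $x$ and $y$ are multiples of $\rho$,
* $C\rho\le y-x\le4C\rho$, and
* $\mathrm{dist}(\gamma(x),\gamma(y))\le6\rho$.

Candidates of different scales count as different. There are at most $L$ scales. A candidate *belongs to* $v$ if both $\gamma(x)$ and $\gamma(y)$ are within $3\rho$ of $v$. We need the following observation.

> $(*)$ Let $z\ge1$. If $\gamma(x)$ and $\gamma(y)$ are within $z$ of $v$ and $y-x\ge2Cz$, then $[x,y]$ contains a candidate belonging to $v$ whose scale satisfies $2C\rho\le y-x<4C\rho$.

Indeed, the power of two $\rho$ defined by these inequalities satisfies $z<2\rho$. Round $x$ up and $y$ down to multiples of $\rho$. The resulting interval has length at least $(2C-2)\rho$, and both positions are within $3\rho$ of $v$.

**The modified walk.** Mark each candidate independently with probability $\delta$. Also give each candidate $\sigma$ of scale $\rho$ an independent radius $R_\sigma$, uniform in $[3\rho,4\rho]$. A marked candidate is a *sprint* if it meets no other marked candidate of the same or a larger scale. Sprints are therefore pairwise disjoint.

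An interval of length at most $4C\rho$ meets at most $(8C+1)(3C+1)\le25C^2$ candidates of any one scale $\rho'\ge\rho$. Hence:

* a fixed time lies in a marked candidate with probability at most $\varepsilon$;
* a marked candidate fails to be a sprint with probability at most $\varepsilon$.

Process the sprints in order of time. A sprint $\sigma=[x,y]$ of scale $\rho$ cancels all services of $S^*$ at times in $[x,y]$. It serves instead the set $Y_\sigma$ of all $v\in S^*$ that no earlier sprint has served and that satisfy
$$r_v\le x,\qquad t_v^*\ge y,\qquad\mathrm{dist}(v,\gamma(x))\le R_\sigma.$$

To do so, the walk goes from $\gamma(x)$ to $Y_\sigma$, follows an Euler tour of a doubled minimum spanning tree of $Y_\sigma$ without waiting, and goes to $\gamma(y)$. This takes at most $4\rho+16\kappa\rho+10\rho\le C\rho$ time, and it respects all windows of $Y_\sigma$. Outside the sprints, the walk follows $\gamma$ and serves the remaining sites as before.

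For $v\in S^*$, sort the candidates that belong to $v$ and lie in $[r_v,t_v^*]$ by their right endpoints. Let $h_v$ be the right endpoint of the $k$-th one, or $h_v=t_v^*$ if there are fewer than $k$. Put $J_v=[r_v,h_v]$, which does not depend on the random choices. At most $(3C+1)L\le k$ candidates share a right endpoint, so
$$J_v\text{ contains at most }2k\text{ candidates belonging to }v.\tag{1}$$
Let $S$ consist of the sites $v$ that the modified walk serves by time $h_v$.

**Survival.** If $v$ has fewer than $k$ such candidates, it is lost only if $t_v^*$ lies in a sprint. This has probability at most $\varepsilon$.

Otherwise, $v\in S$ whenever one of its first $k$ candidates is a sprint. None of them is marked with probability at most $(1-\delta)^k\le\varepsilon$. Conditioned on which of them is the first marked one, that candidate fails to be a sprint with probability at most $\varepsilon$, because the marks are independent. Thus $\Pr[v\in S]\ge1-2\varepsilon$.

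**Load.** Let $v\in S$, and consider the witnesses of the markers counted by $\lambda(v)$. At each node at most two of them are not contained in $[r_v,t_v]$, which contributes $O(\kappa L)$ in total.

Consider one of the others, $[x,y]\subseteq[r_v,t_v]\subseteq J_v$, created at level $j$, and put $\Delta=2^j$. Then $A\Delta<y-x\le2A\Delta$, and at both endpoints a site within $4\Delta$ of $v$ is served. There are two types.

*Type 1: neither endpoint lies in a sprint of scale greater than $\Delta$.* If $x$ lies in a sprint, let $x'$ be the end of that sprint, and otherwise let $x'=x$. If $y$ lies in a sprint, let $y'$ be its start, and otherwise let $y'=y$.

Then $\gamma(x')$ and $\gamma(y')$ are within $4\Delta+4\Delta+6\Delta=14\Delta$ of $v$. Moreover, $y'-x'>(A-8C)\Delta=28C\Delta$. By $(*)$, the witness contains a candidate belonging to $v$ of scale $8\Delta$, $16\Delta$ or $32\Delta$.

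Different witnesses of one node give different candidates. So each candidate arises at most $3(4\kappa+1)$ times, and by (1) there are $O(\kappa k)$ witnesses of type 1.

*Type 2: an endpoint lies in a sprint $\sigma$ of scale $\rho>\Delta$.* We first show that a fixed node and a fixed sprint give only $O(\kappa)$ witnesses. At most two witnesses of the node have exactly one endpoint in $\sigma$.

During a witness with both endpoints in $\sigma$, the Euler tour traverses tree edges of total length more than $A\Delta$. These edges have both ends in $Z=Y_\sigma\cap\mathrm{Ball}(p,3A\Delta)$, where $p$ is the centre of the node. The tree edges inside $Z$ have total length at most $\mathrm{mst}(Z)\le6\kappa A\Delta$. Otherwise, replacing them by a minimum spanning tree of $Z$ would connect $Y_\sigma$ more cheaply. Each edge is traversed twice, so there are at most $12\kappa$ such witnesses.

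Each pair $(\sigma,j)$ thus contributes $O(\kappa^2)$ witnesses, and it remains to count the contributing pairs. The at most two sprints containing $r_v$ or $t_v$ give at most $2L$ pairs.

Any other contributing sprint $\sigma=[x_\sigma,y_\sigma]$ lies inside $[r_v,t_v)$ and did not serve $v$. So $a=\mathrm{dist}(v,\gamma(x_\sigma))$ exceeds $R_\sigma$. On the other hand, $\sigma$ serves a site within $4\cdot2^j$ of $v$. Hence
$$R_\sigma<a\le R_\sigma+4\cdot2^j\le6\rho.$$
For a fixed candidate $\sigma$, the expected number of levels with $2^j<\rho$ that satisfy these inequalities is at most $\sum_{2^j<\rho}4\cdot2^j/\rho\le4$. The radius is independent of the mark. So the expected number of these pairs is at most $4\delta$ times the number of candidates in $J_v$ with $a\le6\rho$.

To count such candidates, fix $\rho$ and list the multiples $x\in J_v$ of $\rho$ with $\mathrm{dist}(v,\gamma(x))\le6\rho$. By $(*)$, the interval between two entries that are $12C$ places apart contains a candidate belonging to $v$. By (1), the list therefore has at most $12C(2k+1)$ entries. Each entry starts at most $3C+1$ candidates of scale $\rho$.

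Over all scales there are $O(C^2kL)$ such candidates, and they give $O(\varepsilon k)$ pairs in expectation. Altogether,
$$\mathbb E[\lambda(v)]=O\big(\kappa L+\kappa k+\kappa^2(L+\varepsilon k)\big)=O(\kappa^2k).\qquad∎$$

### 2.3 Clean Times

Next we select some of the markers and delete the sites pending at them. Selecting markers independently would lose a further logarithmic factor, so we let the probability depend on the earlier choices.

**Lemma 3.** *Fix a schedule and a power of two $W\ge8$. One can select markers at random, deciding on each marker once when it is created, so that each marker is selected with probability at most $400/W$ and no node has $W$ consecutive unselected markers in its list.*

*Proof.* Process the nodes from the root downwards, and insert the markers created by a node one at a time, from left to right. These lists do not depend on the random choices.

When a marker $e$ is inserted, let $\ell$ be the length of the maximal block of consecutive unselected markers containing $e$, counting $e$ as unselected. Select $e$ with probability $q(\ell)=4/(W-\ell)$. Since $q(W-4)=1$, unselected blocks never have more than $W-5$ markers, and always $\ell\le W-4$.

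Take any $i\le W$ consecutive markers of some list. When the $j$-th of them is inserted and the previous $j-1$ are unselected, we have $\ell\ge j$. So for $i\le W-5$, all of them are unselected with probability at most
$$\prod_{j=1}^{i}\frac{W-j-4}{W-j}=\prod_{j=1}^{4}\frac{W-i-j}{W-j}\le\Big(1-\frac iW\Big)^4.$$
For larger $i$ the probability is zero.

Now fix $e$ and a power of two $g\le W/4$, and number the markers in the list just before $e$ is inserted. If $W-\ell\le g$, then $e$ joins an unselected block of at least $W-g-1$ markers. This block contains $W-2g$ consecutive markers of which the first has a number divisible by $g$. There are at most $2W/g$ possibilities for that number. Hence
$$\Pr[W-\ell\le g]\le\frac{2W}{g}\Big(\frac{2g}{W}\Big)^4=32\Big(\frac gW\Big)^3.$$
This bound holds trivially for $g=W/2$ and $g=W$.

If $g/2<W-\ell\le g$, then $q(\ell)\le8/g$. Summing over the powers of two $g\le W$ gives $\mathbb E[q(\ell)]\le\sum_g256g^2/W^3\le400/W$. ∎

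An integer $\alpha$ is **clean** for a set $X$ of sites if no site of $S\cap X$ is pending at time $\alpha$. In that case,
$$t_v\le\alpha\iff r_v\le\alpha\qquad\text{for all }v\in S\cap X.\tag{2}$$
The times $-1$ and $B$ are always clean, and a time that is clean for $X$ is clean for its subsets. An **epoch** of $X$ is an interval $(\alpha,\beta]$ between consecutive clean times in $[-1,B]$.

All sites served at the same time are at distance zero from each other. We call such a group, together with its time, an **event**.

**Lemma 4.** *For some $K=O(\kappa^5L\,\varepsilon^{-2}\log(1/\varepsilon))$, every $\kappa$-slim instance has a schedule of profit at least $(1-3\varepsilon)\mathrm{OPT}$ such that for every site $p$:*

* *(i) for $\Delta\ge1$, the times of the events in $\mathrm{Ball}(p,\Delta)$ during any one epoch of this ball can be covered by $K$ intervals of length $\Delta$;*
* *(ii) every epoch of $\mathrm{Ball}(p,0)$ contains at most one event in that ball.*

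*Proof.* Take the schedule of Lemma 2. Let $W\ge8$ be the smallest power of two that is at least $400/\varepsilon$ times the bound on the expected load. Select markers by Lemma 3.

Delete every site that is pending at a selected marker created by a node whose ball contains the site. Given the schedule, $v$ is deleted with probability at most $400\lambda(v)/W$. So the expected remaining profit is at least $(1-3\varepsilon)\mathrm{OPT}$. Fix an outcome that attains this value.

Since balls are nested, every selected marker in the list of a node is now clean for its ball. We prove (i) with $K=2AW$. For $\Delta>2^{L-1}$ it is trivial. Otherwise let $j$ be the smallest level with $2^j\ge\Delta$, and take a level-$j$ node whose ball contains $\mathrm{Ball}(p,\Delta)$. An epoch of $\mathrm{Ball}(p,\Delta)$ has no selected marker of this node in its interior, so it meets at most $W$ pieces. In each piece the relevant service times differ by at most $A2^j\le2A\Delta$.

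Finally, move each site $v$ to the earliest event that is at distance zero from $v$ and has time at least $r_v$. This creates no new event and delays no site. So it preserves feasibility, the clean times and (i). Afterwards, the time of every event is clean for the ball of radius zero around it, which gives (ii). ∎

### 2.4 The Dynamic Program

Fix the schedule $S$ of Lemma 4, and order its events by time. A **hop** is a pair of consecutive events. It *leaves* a set of events if exactly one of its two events is in the set. A **box** is a set of the form
$$\{v\in\mathrm{Ball}(p,\rho):\ \alpha<r_v\le\beta\},$$
where $p$ is a site and $\alpha,\beta\in\{-1,\dots,B\}$. There are $N^{O(1)}$ boxes, and they do not depend on $S$.

If $\alpha$ and $\beta$ are clean for the ball, we call the box *clean*. By (2), its scheduled sites are then exactly those of the events in the ball during $(\alpha,\beta]$. Put $\theta=1/(18\kappa)$ and $K'=10K+2$.

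**Lemma 5.** *For any nonnegative weights of total $1$ on the events, there is a clean box that is left by at most $K'$ hops and that either has weight in $[\theta,1-\theta]$ or contains just one event, of weight more than $1/2$.*

*Proof.* Call an epoch of a ball *heavy* if the events in the ball during this epoch have weight more than $1/2$.

Suppose that no ball has a heavy epoch. Take a ball containing all sites, and the shortest initial sequence of its epochs that has weight at least $\theta$. Its weight is at most $\theta+1/2\le1-\theta$, and at most one hop leaves it.

Otherwise, let $\mathrm{Ball}(p,\Delta)$ have a heavy epoch, with $\Delta$ minimum over all centres. If $\Delta=0$, this epoch contains a single event by Lemma 4(ii), and we are done. So let $\Delta\ge1$.

By (Packing), $\mathrm{Ball}(p,\Delta)$ is covered by at most $9\kappa$ balls of radius $\Delta/4$ centred at its sites. One of them, $\mathrm{Ball}(q,\Delta/4)$, has weight at least $\theta$ during the heavy epoch. Let $(\alpha,\beta]$ be the epoch of $\mathrm{Ball}(p,2\Delta)$ that contains the heavy epoch.

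Choose $\rho$ uniformly in $[\Delta/4,\Delta/2]$, so that $\mathrm{Ball}(q,\rho)\subseteq\mathrm{Ball}(p,2\Delta)$. Consider the hops within $(\alpha,\beta]$ that have exactly one event in $\mathrm{Ball}(q,\rho)$. Each has a time in one of the $K$ intervals of length $2\Delta$ given by Lemma 4(i).

For each such interval, at most two hops have exactly one time in it. The hops with both times in it have total duration at most $2\Delta$. A hop of duration $\tau$ covers distance at most $\tau$, so it is cut by $\rho$ with probability at most $4\tau/\Delta$. Hence some $\rho$ cuts at most $10K$ hops within $(\alpha,\beta]$.

The interval $(\alpha,\beta]$ is a union of epochs of $\mathrm{Ball}(q,\rho)$. None of them is heavy, because $\rho<\Delta$. Take the shortest initial sequence of them that has weight at least $\theta$. It defines a clean box of weight at most $\theta+1/2$. At most $10K$ hops leave this box through the boundary of the ball, and at most two leave through the ends of its time interval. ∎

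A **run** of a set of events is a maximal sequence of consecutive events of $S$ that lie in the set.

**Lemma 6.** *For some $H=O(\kappa\log N)$ and $M=O(\kappa K)$, there is a binary tree of depth at most $H$ with the following properties. Its root is the set of all sites. The children of an inner vertex $Q$ are $Q\cap X$ and $Q\setminus X$ for a clean box $X$. The events in each vertex form at most $M$ runs, and each leaf contains at most one event.*

*Proof.* Split every set $Q$ that contains at least two events by Lemma 5. Let $b(Q)$ be the number of hops leaving $Q$. A hop that leaves a child also leaves $Q$ or leaves the box.

At even depth, give the events of $Q$ equal weights. Each child then has at most a $(1-\theta)$-fraction of these events, and is left by at most $b(Q)+K'$ hops.

At odd depth, weight each event of $Q$ in proportion to the number of its hops that leave $Q$. Each child is then a single event, or is left by at most $(1-\theta)b(Q)+K'$ hops.

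The depth is therefore $O(\theta^{-1}\log N)$. By induction, $b(Q)\le2K'/\theta$ at even depths and $b(Q)\le3K'/\theta$ everywhere. Finally, $Q$ has at most $b(Q)/2+1$ runs. ∎

We can now search for such a tree.

**Theorem 7.** *For undirected $\kappa$-slim instances of the OP-1TW with integer costs and integer windows in $[0,B]$, there is a deterministic $(1+\varepsilon)$-approximation algorithm with running time $N^{O(\kappa^6\varepsilon^{-3}\log N)}$, where $N=n+B$, up to the cost of arithmetic on the input numbers.*

*Proof.* A *segment* is a pair $((p,t),(p',t'))$ of sites and integer times with $0\le t\le t'\le B$. A *state* consists of two parts:

* a set $Q$, described as the intersection of at most $H$ boxes or complements of boxes;
* a list $\mathcal L$ of at most $M$ segments with disjoint time intervals.

Its value $f(Q,\mathcal L)$ is the largest of the following options, or $-\infty$ if none applies.

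1. If $\mathcal L$ is empty, the value $0$.
2. If $\mathcal L$ is the single segment $((p,t),(p,t))$, the profit of all sites of $Q$ at distance zero from $p$ whose windows contain $t$.
3. If the description of $Q$ has fewer than $H$ terms, the sum $f(Q\cap X,\mathcal L_1)+f(Q\setminus X,\mathcal L_2)$ for any box $X$ and any two lists that *combine* to $\mathcal L$.

Two lists combine to $\mathcal L$ if all their time intervals are disjoint, and $\mathcal L$ arises from their sorted union by joining some neighbouring segments. A segment ending in $(p,t)$ may be joined to one starting in $(p',t')$ only if $t'-t\ge\mathrm{dist}(p,p')$.

By induction, a finite value $f(Q,\mathcal L)$ is the profit of a set of sites of $Q$ that are served by one walk for each segment of $\mathcal L$. No site is counted twice, since $Q\cap X$ and $Q\setminus X$ are disjoint. We return the best solution in which $Q$ has the empty description and $\mathcal L$ has at most one segment. This is a schedule.

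Conversely, give each vertex of the tree in Lemma 6 the list of the first and last events of its runs. The lists of two siblings combine to the list of their parent. So the returned profit is at least that of $S$, which is at least $(1-3\varepsilon)\mathrm{OPT}$.

There are $N^{O(H+M)}$ states and options, and $M=O(\kappa^6\varepsilon^{-2}\log(1/\varepsilon)\log N)$. Rescaling $\varepsilon$ completes the proof. ∎

In particular, the running time is quasi-polynomial whenever $\kappa$ and $1/\varepsilon$ are polylogarithmic and $B$ is quasi-polynomial in $n$.

## 3 Orienteering with Time Windows on Combs

A *comb* is a tree that consists of a main path with pendant paths, called *teeth*, attached at distinct vertices. We show that Theorem 7 cannot be improved to a PTAS under ETH, even on combs that are almost a line. The notation of this section is independent of Section 2.

For constants $b$ and $\zeta>0$, consider the following gap problem. The input is a 3-CNF formula with $m$ clauses in which every variable occurs at most $b$ times. The task is to distinguish a satisfiable formula from one in which every assignment violates at least $\zeta m$ clauses. We use two known facts.

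* For suitable $b$ and $\zeta$, a 3SAT instance of size $m_0$ reduces in polynomial time to this problem with $m=m_0\,\mathrm{polylog}\,m_0$ [7, 15]. ETH excludes time $2^{o(m_0)}$ for 3SAT [12].
* Gap-ETH [8, 13], together with the linear-size reduction to bounded occurrence [15], says that for suitable $b$ and $\zeta$ the gap problem has no algorithm with running time $2^{o(m)}$.

In our reduction, a walk passes $k$ times along a comb, and its delay in each pass encodes an assignment to one group of variables. A sprint through all teeth would defeat this encoding. We therefore place smaller copies of the construction between the passes, and they are too valuable to skip.

### 3.1 The Construction

Assume that $m$ is large, and let $k=\lceil\sqrt{m/\log m}\rceil$. Split the at most $3m$ variables into $k$ groups of size at most $g=\lceil3m/k\rceil$. Put $\Lambda=2^g$ and $z=bg$, so that $kz\le4bm$.

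Number the assignments to group $i$ by $a\in\{0,\dots,\Lambda-1\}$, with repetitions if necessary. We call $a$ a **lane**. Let $F_{i,a}$ be the set of clauses that this partial assignment satisfies, padded to exactly $z$ elements from a common pool of $z$ dummy elements. There are $u=m+z$ elements in all. Put
$$\eta=2u,\qquad R=\Lambda\eta,\qquad\ell=\eta(Ru+1),\qquad E=2Rz+R.$$

**The basic comb.** Its main path has length $\ell$, and it has teeth of length $1$ at the positions $\eta,2\eta,\dots,Ru\eta$. The teeth form $R$ consecutive *sections*, each with one tooth for every element. All sites will be at the tips of teeth. Several sites at one tip are placed on a path of zero-cost edges that extends the tooth.

**Jobs.** A *job* on this comb lasts
$$T=k(\ell+E)+(k+1)R$$
time units. It consists of $k+1$ *breaks* of length $R$, numbered from $0$, which alternate with $k$ *passes* of length $\ell+E$, numbered from $1$. Odd passes are directed to the right and even passes to the left.

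Let pass $i$ start at time $\tau_i$. For a point of the network, let $x$ be the signed position of its projection onto the main path. We measure $x$ in the direction of the pass, from the end of the comb where the pass starts. The **delay** of a walk at time $t$ is $t-\tau_i-x$. It never decreases along a walk, and it grows by at least $2$ between the tips of two different teeth.

The job has two kinds of sites.

* **Guides**, of profit $2$. For pass $i$, number the sections $r=0,\dots,R-1$ in the direction of the pass. Within each section, number the teeth of $F_{i,a}$ by $j=1,\dots,z$ in the same direction. For all $i,a,r,j$, the corresponding tooth has a guide. Its window is the single time at which the delay equals $a\eta+2(rz+j)-1$.
* **Clause sites**, of profit $1$. Every tooth that represents a clause has one. Its window runs from the start of pass $1$ to the end of pass $k$.

The delays of the guides are odd numbers between $1$ and $E-1$.

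**Nesting.** Let $Z=\lceil(T+4\ell)/R\rceil$. Then $4\le Z\le m^{O(1)}$. A *block* of level $0$ is a basic comb. A block of level $j\ge1$ is a basic comb scaled by $Z^j$, whose main path is extended at each end by a block of level $j-1$. The main path of a level-$j$ block has length at most $2\ell Z^j$.

A job of level $j$ lives on the central comb of a level-$j$ block. Its times are scaled by $Z^j$ and its profits by $(k+1)^j$. For $j\ge1$, it has one *child* job of level $j-1$ in the middle of each break. This child lives in the sub-block at the end of the comb where the adjacent passes end and start.

A break has length $RZ^j\ge(T+4\ell)Z^{j-1}$. This leaves enough time to walk to the child, perform it, and return.

Put $\zeta'=\zeta/(16b+2)$ and $D=\lceil4(k+1)/\zeta'\rceil$. The instance consists of one block of level $D$, with one job of level $D$ and all its descendants. The start vertex is the left end of the central comb, and $B=TZ^D$.

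### 3.2 The Analysis

We first consider the sites of one job, without those of its descendants. We measure lengths, times and profits in the units of this job, and put $P=2kRz+Rm$.

**Lemma 8.** *The following statements hold for the sites of a single job.*

* *(a) If the formula is satisfiable, a walk can collect profit $P$ during the passes, beginning and ending each pass at the corresponding ends of the comb.*
* *(b) No walk collects more than $2P$.*
* *(c) Suppose that every assignment violates at least $\zeta m$ clauses. Suppose also that the job has children, and that a walk collects a site of each child or of one of that child's descendants. Then the walk collects at most $(1-\zeta')P$.*

*Proof.* (a) In pass $i$, take the lane $a$ given by a satisfying assignment. Wait for $a\eta$ time units, and then visit the teeth of $F_{i,a}$ in every section. This collects $Rz$ guides and ends with delay at most $E$. Together the passes visit all $Rm$ clause sites.

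(b) Two guides of one pass that are both collected have different delays. For different teeth this follows from the growth of the delay. On one tooth, different lanes have different delays because $\eta>2z$. So each pass yields at most $E/2$ guides, and the profit is at most $kE+Rm=P+kR\le2P$.

(c) For each child, fix a time at which the walk collects one of the sites in the assumption. Let *stage $i$* be the period between the times chosen in breaks $i-1$ and $i$. It contains pass $i$.

Stage $i$ begins no earlier than $\tau_i-R$, at a position $x\le0$. It ends no later than $\tau_i+\ell+E+R$, at a position $x\ge\ell$. So the delay stays in an interval of length $E'=E+2R$ throughout the stage.

Let $G_i$ be the number of guides of pass $i$ that are collected, and put $f_i=E'/2+1-G_i$. Call a section *mixed* in stage $i$ if the walk collects guides of pass $i$ from two different lanes in it. Assign each collected clause site to a stage in which it is collected. We divide these sites into three classes.

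*First class: no guide of pass $i$ is collected on the same tooth.* The delays at these sites and at the $G_i$ guides are pairwise at least $2$ apart. So stage $i$ has at most $f_i$ such sites.

*Second class: the section is mixed in stage $i$.* List the collected guides of pass $i$ in order of time. The *waste* of a step between consecutive guides is the increase in delay minus $2$. Wastes are nonnegative and sum to at most $2f_i$. For a mixed section, one of two things happens.

* Some step within the section changes the lane. Its waste is at least $\eta-2z=2m$.
* The list leaves the section and later returns to it. Then some step goes back by $h\ge1$ sections, and the mixed section is one of the $h+1$ sections that the step spans. The step moves backwards by at least $h\eta$. So its waste is at least $2h\eta\ge2m(h+1)$.

Thus every mixed section can be charged a separate waste of $2m$. There are at most $f_i/m$ mixed sections, and they contain at most $f_i$ clause sites.

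*Third class: all others.* Fix a section. For each stage $i$, the sites of this class lie on the teeth of a single set $F_{i,a}$. These lanes, completed arbitrarily, form one assignment. So the section contains at most $(1-\zeta)m$ sites of this class.

The total profit is therefore at most
$$\sum_{i=1}^k(2G_i+2f_i)+(1-\zeta)Rm=k(E'+2)+(1-\zeta)Rm\le P-R(\zeta m-4k).$$
For large $m$ we have $4k\le\zeta m/2$. Since $P\le(8b+1)Rm$, the claim follows. ∎

A walk can escape the bound in (c) only by skipping a child. Over many levels this gains little.

**Lemma 9.** *If the formula is satisfiable, then $\mathrm{OPT}\ge(D+1)P(k+1)^D$. If every assignment violates at least $\zeta m$ clauses, then $\mathrm{OPT}\le(1-\zeta'/2)DP(k+1)^D$.*

*Proof.* In the first case, apply Lemma 8(a) to every job, and perform the children during the breaks. Each of the $D+1$ levels contributes $P(k+1)^D$.

In the second case, let $V_j$ be the largest profit that any walk collects from a level-$j$ job and its descendants, divided by $(k+1)^j$. Then $V_0\le2P$. For $j\ge1$, a walk either collects something from all $k+1$ children, counting their descendants, or misses one entirely. Lemma 8 gives
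$$V_j\le\max\Big\{(1-\zeta')P+V_{j-1},\ \ 2P+\frac{k}{k+1}V_{j-1}\Big\}.$$
By induction, $V_j\le j(1-\zeta')P+2(k+1)P$. The choice of $D$ ensures that $2(k+1)\le\zeta'D/2$. ∎

**Theorem 10.** *There is a constant $\varepsilon_0>0$ with the following property. Consider the OP-1TW on combs in which all costs, window endpoints and profits are nonnegative integers bounded by a polynomial in $n$, and whose sites embed into a line with distortion $1+o(1)$ and form a $2$-slim instance.*

* *Under ETH, there is no polynomial-time $(1+\varepsilon_0)$-approximation.*
* *Under Gap-ETH, there is no $(1+\varepsilon_0)$-approximation with running time $n^{o(\log n/\log\log n)}$.*

*Proof.* By Lemma 9, a $(1+\zeta'/2)$-approximation solves the gap problem. Let $\varepsilon_0$ be the smaller of the two values of $\zeta'/2$ that come from the two hypotheses.

In our instance, a tooth of level $j$ has length $Z^j$, and every other tooth is attached at distance at least $\eta Z^j$ from it. Projecting the sites onto the main path therefore has distortion at most $1+2/\eta=1+o(1)$. By Remark 1(a), the instance is $2$-slim.

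There are $\Theta((k+1)^D)$ jobs with $D=\Theta(k)$. Each has between $\Lambda$ and $\Lambda^2m^{O(1)}$ sites. Hence
$$\log n=\Theta(k\log m+m/k)=\Theta(\sqrt{m\log m}).$$
All costs and times are at most $B=TZ^D$, and all profits are at most $2(k+1)^D$. These numbers and the construction time are polynomial in $n$.

A polynomial-time approximation would solve the gap problem in time $2^{O(\sqrt{m\log m})}$. For $m=m_0\,\mathrm{polylog}\,m_0$ this is $2^{o(m_0)}$, contradicting ETH.

Moreover, $(\log n)^2/\log\log n=\Theta(m)$. So running time $n^{o(\log n/\log\log n)}$ equals $2^{o(m)}$, contradicting Gap-ETH. ∎

## 4 Conclusion and Open Problems

With polynomially bounded integer times, the OP-1TW can be approximated arbitrarily well on slim networks in time $n^{O(\log n)}$, for fixed $\kappa$ and $\varepsilon$. Under Gap-ETH, the exponent cannot be $o(\log n/\log\log n)$, even when the sites are almost on a line. The remaining factor of $\log\log n$ is open.

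Theorem 7 has two restrictions. Its running time depends on $B$, so it is not quasi-polynomial for arbitrary numbers given in binary. It also uses symmetric distances, and so it does not contain the scheme of [5] for directed cycles. It would be interesting to remove either restriction.

Two questions about polynomial time remain. Theorem 10 excludes only one small constant ratio: is some larger constant achievable on all $2$-slim networks? The proof also needs many junctions. Does the problem have a PTAS on the subdivisions of every fixed graph, for instance on a star with three subdivided edges?
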